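# A Learned Continuation Algorithm with Optimal Doubly Logarithmic Complexity for Two-block Nonconvex and Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learned proximal alternating minimization algorithm (LPAM) of Chen, Liu and Zhang reaches a tolerance $\epsilon_{\rm tol}$ in $O(\epsilon_{\rm tol}^{-4})$ iterations for the usual smoothings, and a subsequence of its iterates accumulates at Clarke stationary points. We add a small random tilt and a continuation stage whose predictor is fitted to earlier iterates. If the smoothing is subanalytic, with real powers allowed, the same stopping test is almost surely met after $O(\log\log(1/\epsilon_{\rm tol}))$ evaluations and arithmetic operations in total. The whole sequence then converges doubly exponentially, without any nondegeneracy or growth condition. For smoothings built with exponentials and logarithms we obtain $O(\log(1/\epsilon_{\rm tol}))$ evaluations. We prove that the first bound is optimal and that the second is optimal up to a doubly logarithmic factor. The first bound covers the MRI model for which LPAM was designed.

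## 1 Introduction

Learned optimization algorithms are networks whose phases are the iterations of a convergent method for a learned variational model. The complexity of the method determines how many phases a given accuracy requires. For models with two modalities, Chen, Liu and Zhang [1] consider

$$\min_{X=(x_1,x_2)\in\mathbb R^n\times\mathbb R^m}\ \Phi(X):=H_1(x_1)+H_2(x_2)+H(x_1,x_2),\tag{1}$$

where all three terms may be nonconvex and nonsmooth. LPAM descends on a smoothing $\Phi_\epsilon$ with $L_\epsilon$-Lipschitz gradient. It multiplies $\epsilon$ by $\gamma\in(0,1)$ whenever

$$\|\nabla\Phi_\epsilon(X)\|<\sigma\gamma\epsilon,\tag{2}$$

and stops once $\sigma\epsilon<\epsilon_{\rm tol}$. By [1, Theorem 1], the iterates satisfying (2) have accumulation points, all of them Clarke stationary, and the number of iterations is $O(L_{\epsilon_{\rm tol}}^2\epsilon_{\rm tol}^{-2})$. This is $O(\epsilon_{\rm tol}^{-4})$ when $L_\epsilon\sim\epsilon^{-1}$.

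That analysis bounds the work for each value of $\epsilon$ separately. For network models, however, the solutions of successive smoothed problems can be placed on a curve regular enough to be predicted. We use this to strengthen both the convergence statement and the complexity bound.

## 2 Related work

### 2.1 Related work on smoothing and alternating minimization

LPAM combines PALM [4] with the smoothing gradient framework [5] and extends the learned methods of [2,3]. For weakly convex composite problems, variable smoothing needs $O(\epsilon^{-3})$ iterations [6]. Accelerated methods for nonconvex-concave minimax problems reach the exponent $5/2$ [7,8]. Each of these bounds refers to its own stationarity measure.

Tao [9] and Xu, Li and Pong [10] recently proved whole-sequence convergence of variable smoothing under Kurdyka–Łojasiewicz (KL) assumptions. The rates in [10] for this method are polynomial, as are those of Chzhen and Schechtman [11] for subgradient descent on semialgebraic functions. For general smooth functions, polynomial worst-case complexity is unavoidable already in the plane [12].

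### 2.2 Related work on fast local convergence and path following

Nearly linear convergence is known under quadratic growth and additional regularity [13], and superlinear convergence under sharpness [14]. For a semialgebraic problem given by an explicit formula, Renegar's algorithm [15] has doubly logarithmic dependence on the accuracy. It applies neither to functions accessed only through evaluations nor to transcendental ones.

Our construction uses several classical ideas. Random perturbations that make a solution path regular come from probability-one homotopies [16], and extrapolation along such paths goes back to [17]. The closest precursor is the power series endgame of Morgan, Sommese and Wampler [18], which computes singular solutions of analytic systems from Puiseux expansions. Fitting a linear recurrence is the idea of Prony's method and of minimal polynomial extrapolation [19]. Our lower bounds build on the interpolation argument of [20] and on bisection bounds such as that of [21].

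In our setting the equations are only Lipschitz, their Lipschitz constants blow up at the end of the path, and the path need not have a Puiseux expansion.

## 3 Contributions and Organization

We propose LPAM with continuation, LPAM-C. It accesses the problem only through values and gradients of the smoothed terms, and it needs no problem constants.

1. For subanalytic smoothings, with real powers allowed, its total cost is $O(\log\log(1/\epsilon_{\rm tol}))$. For log-exp smoothings it uses $O(\log(1/\epsilon_{\rm tol}))$ evaluations. In both cases the whole sequence converges to a Clarke stationary point (Theorem 1).
2. In the first case, a variant converges at the same rate to a global minimizer, without the gradient consistency condition of [1] (Corollary 1).
3. No method, even a randomized one, improves the order of the first bound, or the second by more than a factor $\log\log(1/\epsilon_{\rm tol})$ (Theorem 2).

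The fast rates require a definability hypothesis that [1] does not make, although its application satisfies it. They describe a fixed problem as $\epsilon_{\rm tol}\to0$, in exact real arithmetic. Their constants depend on the problem and on the random tilt, and we give no bound on them.

Section 4 presents the algorithm, Section 5 its analysis, and Section 6 the application. We use the following conventions.

- $d=n+m$, $\|\cdot\|$ is the Euclidean norm, and $X_i$ is the $i$-th scalar coordinate of $X\in\mathbb R^d$.
- The smoothing parameter is also written $\epsilon=e^{-s}$.
- An *evaluation* returns the values and gradients of the three smoothed terms at one pair $(X,\epsilon)$. An *operation* is a real arithmetic operation, a comparison, or an exponential or logarithm used in the parameter schedule.

## 4 The LPAM Algorithm with Continuation (LPAM-C)

Let $\Phi_\epsilon=H_{1,\epsilon}+H_{2,\epsilon}+H_\epsilon$ for $0<\epsilon\le\epsilon_0$. The hypotheses of [1] are as follows.

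- **(A1)** $H_1,H_2,H$ are locally Lipschitz.
- **(A2)** $\Phi$ is coercive and bounded below.
- **(C1)** The smoothed terms have Lipschitz gradients, with constants summing to $L_\epsilon$.
- **(C2)** Each smoothed term at $Z$ tends to the original term at $X$ as $(Z,\epsilon)\to(X,0)$.
- **(C3)** For some continuous $\mathfrak m\ge0$ with $\mathfrak m(0)=0$, the function $\Phi_\epsilon(X)+\mathfrak m(\epsilon)$ is nondecreasing in $\epsilon$ for every $X$.
- **(C4)** Every limit of $\nabla\Phi_\epsilon(Z)$ along a sequence $(Z,\epsilon)\to(X,0)$ belongs to the Clarke subdifferential $\partial^c\Phi(X)$.

For the fast rates we use two o-minimal structures [22]. The structure $\mathbb R_{\rm an}^{\mathbb R}$ is generated by semialgebraic sets, analytic functions restricted to compact boxes, and real powers. The larger structure $\mathbb R_{\rm an,exp}$ also contains the unrestricted exponential. We assume one of the following.

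- **(C5)** For every ball $B$, the map $(X,\epsilon)\mapsto\Phi_\epsilon(X)$ on $B\times(0,\epsilon_0]$ is definable in $\mathbb R_{\rm an}^{\mathbb R}$.
- **(C6)** These maps are definable in $\mathbb R_{\rm an,exp}$, and $L_\epsilon=O(\epsilon^{-b})$ for some $b$.

The algorithm has three stages.

**First stage: tilting.** Draw $\omega$ uniformly from $\{\omega\in\mathbb R^d:\|\omega\|<\sigma\gamma/2\}$ and set

$$\Psi_\epsilon(X)=\Phi_\epsilon(X)-\epsilon\sum_{i=1}^d\frac{\omega_iX_i}{1+|X_i|},\qquad G_\epsilon(X)_i=\frac{(1+|X_i|)^2}{\epsilon}\,\partial_i\Phi_\epsilon(X).$$

Then

$$G_\epsilon(X)_i-\omega_i=\epsilon^{-1}(1+|X_i|)^2\,\partial_i\Psi_\epsilon(X).\tag{3}$$

The tilt is bounded and separable, and it has a Lipschitz gradient. We absorb it into $H_{1,\epsilon}$ and $H_{2,\epsilon}$.

**Second stage: descent.** We apply the inner iteration of LPAM to $f=\Psi_\epsilon$. From $X$, it forms a candidate $U=(u_1,u_2)$ by residual updates with learned step sizes. The form of these updates plays no role below. The candidate is taken if

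$$f(U)\le f(X)-a\|U-X\|^2,\qquad a\|\nabla f(X)\|\le\|u_1-x_1\|+\|u_2-x_2\|.$$

Otherwise the next iterate is $V=(v_1,v_2)$, where

$$v_1=x_1-\bar\alpha\nabla_1f(x_1,x_2),\qquad v_2=x_2-\bar\beta\nabla_2f(v_1,x_2).$$

Here $(\bar\alpha,\bar\beta)$ is multiplied by $\rho\in(0,1)$ until $f(V)\le f(X)-\delta\|V-X\|^2$. The constants $a,\delta>0$ are fixed.

**Third stage: continuation.** We try to follow a solution of $G_\epsilon(X)=\omega$ as $s$ increases. This stage has an integer parameter $N\ge3$. It keeps a list of points whose parameters are equally spaced in $s$, with spacing $h$.

The *corrector* applies $N$ finite-difference Newton steps

$$Z\leftarrow Z-A^{-1}(G_\epsilon(Z)-\omega),\qquad Ae_i=\frac{G_\epsilon(Z+Re_i)-G_\epsilon(Z)}{R},\qquad R=\|G_\epsilon(Z)-\omega\|.$$

It returns the current point early if $R=0$ or $A$ is singular.

The *predictor* produces a guess $\hat Z$ at parameter $s$ from a list ending at $s-h$. There are two rules.

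*Rule I.* Let $Y_0,\dots,Y_{2N-1}$ be the last $2N$ entries, oldest first. Learn a recurrence by solving the linear program

$$\min_q\ \max_{0\le j<N}\Big\|\sum_{i=0}^Nq_iY_{i+j}\Big\|_\infty\quad\text{subject to}\quad q_N=1,\quad\sum_{i=0}^N|q_i|\le2^N,\tag{4}$$

and put $\hat Z=-\sum_{i<N}q_iY_{N+i}$.

*Rule II.* Let $\nu=\lceil s\rceil$ and put $\hat Z=\sum_{j=1}^\nu(-1)^{j+1}\binom\nu jY_{-j}$, where $Y_{-j}$ is the entry at $s-jh$.

While the list is too short for the chosen rule, we use a *start-up step*. It begins at the last entry, moves from $s-h$ to $s$ in $\lceil e^{Ns}\rceil$ equal increments, and applies the corrector after each one. Its result is $\hat Z$.

> **Algorithm 1 (LPAM-C).**
> **Input:** $X^0$, the parameters of LPAM, $\epsilon_0\le\min\{e^{-4},\sigma\gamma/2\}$, $\epsilon_{\rm tol}\ge0$, and Rule I or II. Let $(N_l)_{l\ge0}=(3,\ 3,4,\ 3,4,5,\dots)$.
>
> 1. Draw $\omega$. Set $\tilde X^{-1}=X^0$ and $l=0$.
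> 2. Set $\epsilon=\epsilon_l:=\epsilon_0\gamma^l$ and $N=N_l$. Starting at $\tilde X^{l-1}$, run the second stage until $\|G_\epsilon(X)-\omega\|\le\epsilon^N$. *Accept* this point and call it $\tilde X^l$.
> 3. Set $s=\log(1/\epsilon)$ and $h=1/N$. Start a new list with $\tilde X^l$.
> 4. Set $s\leftarrow s+h$ and $\epsilon=e^{-s}$. Compute $\hat Z$ and correct it to obtain $Z$.
> 5. With $Z^-$ the last entry of the list, test
> $$\|G_\epsilon(Z)-\omega\|\le\epsilon^N,\qquad\|Z-\tilde X^l\|\le1,\qquad\|Z-Z^-\|\le1/s.\tag{5}$$
> If (5) fails, increase $l$ by one and go to line 2. Otherwise *accept* $Z$ and append it to the list.
> 6. Under Rule I, if the list has $6N$ entries, delete the oldest $2N$, keep every second remaining entry including the newest, and double $h$.
> 7. Go to line 4.
>
> **Output:** the first point accepted with $\sigma\epsilon<\epsilon_{\rm tol}$.

The iterates $\{X^k\}$ are the descent iterates of line 2 and the points accepted in line 5, in order of computation. We call the repetition of lines 4–7 for a fixed $l$ the *$l$-th continuation*. The tolerance affects only the stopping time.

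## 5 Convergence Analysis

**Definition 1.** A point $X$ is *Clarke stationary* if $0\in\partial^c\Phi(X)$. Here $\partial^c\Phi(X)$ is the convex hull of the limits of $\nabla\Phi(Z)$ as $Z\to X$ through points of differentiability.

We use $C^2$ cell decomposition, monotonicity and uniform finiteness in o-minimal structures [22], together with two results on functions of one variable.

**Fact 1** (Miller [23]). A nonzero germ at $0^+$ definable in $\mathbb R_{\rm an}^{\mathbb R}$ has the form $\epsilon^{r_0}F(\epsilon^{r_1},\dots,\epsilon^{r_k})$, where $F$ is analytic at $0$, $F(0)\ne0$ and $r_1,\dots,r_k>0$.

**Fact 2** (Wilkie's approximate continuation [24]). Let $f$ be a germ at $+\infty$ that is definable in $\mathbb R_{\rm an,exp}$ and has at most exponential growth. Then there is a function $g$, holomorphic on a right half-plane and satisfying $|g(z)|\le Ce^{A|z|}$ there for some $A,C$, such that $f(s)-g(s)=O(1)$ as $s\to+\infty$.

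**Lemma 1.** *Assume (A1), (A2) and (C1)–(C3). Line 2 always terminates. Every accepted point satisfies (2) and lies in an open ball $B$ that does not depend on $\omega$.*

**Proof of Lemma 1.** Conditions (C2) and (C3) give

$$\Phi\le\Phi_\epsilon+\mathfrak m(\epsilon)\le\Phi_{\epsilon_0}+\mathfrak m(\epsilon_0).\tag{6}$$

Thus $f=\Psi_\epsilon$ is coercive and bounded below. Let $L$ be a Lipschitz constant of $\nabla f$.

We argue as in [1, Lemma 1]. The line search succeeds once $\max\{\bar\alpha,\bar\beta\}\le(\delta+L/2)^{-1}$, so its step sizes are bounded away from zero. Since $\|\nabla_2f(X)-\nabla_2f(v_1,x_2)\|\le L\|v_1-x_1\|$, either kind of step $X\to X^+$ satisfies

$$f(X)-f(X^+)\ge\min\{a,\delta\}\|X^+-X\|^2,\qquad\|\nabla f(X)\|\le C_\epsilon\|X^+-X\|.$$

Hence the descent iterates are bounded and $\nabla f\to0$ along them. By (3), line 2 terminates.

Descent on $\Psi_{\epsilon_l}$ gives $\Phi_{\epsilon_l}(\tilde X^l)\le\Phi_{\epsilon_l}(\tilde X^{l-1})+\sqrt d\,\sigma\epsilon_l$. By (C3) and (6),

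$$\Phi(\tilde X^l)\le\Phi_{\epsilon_0}(X^0)+\mathfrak m(\epsilon_0)+\frac{\sqrt d\,\sigma\epsilon_0}{1-\gamma}.$$

Choose $B$ to contain the closed unit neighborhood of this sublevel set. By (5), it contains all accepted points. Each of them satisfies

$$\|\nabla\Phi_\epsilon\|\le\epsilon\|G_\epsilon\|\le\epsilon(\|\omega\|+\epsilon^N)<\sigma\gamma\epsilon.\qquad\Box$$

Although $G_\epsilon$ degenerates as $\epsilon\to0$, its inverse branches are uniformly smooth near almost every value.

**Lemma 2.** *Assume in addition (C5) or (C6). For almost every $\omega$ there are $r,\bar\epsilon,C>0$ and finitely many definable $C^2$ maps $\mathcal X_i(w,\epsilon)$, defined for $\|w-\omega\|<r$ and $0<\epsilon<\bar\epsilon$, such that*

$$\{X\in B:G_\epsilon(X)=w\}=\{\mathcal X_i(w,\epsilon)\}_i,\qquad\|D_w\mathcal X_i\|\le C,\qquad\|D_w^2\mathcal X_i\|\le C.$$

**Proof of Lemma 2.** The definable set

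$$\Sigma=\{(w,\epsilon,X):X\in B,\ 0<\epsilon<\epsilon_0,\ G_\epsilon(X)=w\}$$

is a graph over $(\epsilon,X)$, so it has dimension $d+1$. Take a $C^2$ cell decomposition compatible with $\Sigma$ and $\{\epsilon=0\}$, with the variables ordered as $(w,\epsilon,X)$.

Almost every $\omega$ lies in an open cell $W$ of the induced decomposition of $\mathbb R^d$. The cell immediately above $W\times\{0\}$ is a band $\{w\in W,\ 0<\epsilon<e(w)\}$, where $e$ is continuous and positive, or $e\equiv\infty$. This band has dimension $d+1$. The cells of $\Sigma$ over it are therefore graphs of $C^2$ maps $\mathcal X_i$.

For the derivative bounds we prove the following claim.

*Let $g$ be bounded, definable and $C^1$ on $O\times(0,\bar\epsilon)$, where $O$ is an open ball. Then for almost every $w\in O$, the gradient $\nabla_wg$ is bounded near $(w,0)$.*

Fix a coordinate $j$. The set of $w$ for which $\partial_jg$ is unbounded near $(w,0)$ is definable. If it has positive measure, it contains an open cube $Q$.

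For an integer $T$, take a cell decomposition compatible with $Q\times\{0\}$ and $E_T=\{|\partial_jg|>T\}$. The band immediately above any open cell of $Q$ meets $E_T$, so it is contained in $E_T$. As this holds for every $T$, we have $|\partial_jg(w,\epsilon)|\to\infty$ as $\epsilon\to0$ for almost every $w\in Q$.

On the other hand, uniform finiteness bounds the number of sign changes of $\partial_jg$ on lines parallel to $e_j$, independently of the line and of $\epsilon$. Since $g$ is bounded, $\int_Q|\partial_jg(w,\epsilon)|\,dw$ is bounded in $\epsilon$. This contradicts Fatou's lemma and proves the claim.

Apply the claim to the coordinates of the $\mathcal X_i$. Then apply it to their first derivatives, on countably many neighborhoods where these are bounded. $\Box$

From now on we fix such an $\omega$ and call the curves $\xi_i(s)=\mathcal X_i(\omega,e^{-s})$ *branches*. For small $\epsilon=e^{-s}$, Lemma 2 gives

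$$X\in B,\quad\|G_\epsilon(X)-\omega\|\le\epsilon^N\quad\Longrightarrow\quad\min_i\|X-\xi_i(s)\|\le C\epsilon^N.\tag{7}$$

Each branch is bounded and definable in $\mathbb R_{\rm an,exp}$, so it converges as $s\to\infty$. Also $s\,\xi_i'(s)\to0$, because each coordinate of this expression has a limit in $[-\infty,\infty]$, and a nonzero limit would make $\xi_i$ unbounded.

**Lemma 3.** *There is $\kappa>0$ such that the following holds for all large $s$, every branch $\xi$ and every $N$. If $\|\hat Z-\xi(s)\|\le\epsilon^\kappa$, then the corrector returns a point $Z$ with*

$$\|G_\epsilon(Z)-\omega\|\le\epsilon^N,\qquad\|Z-\xi(s)\|\le C\epsilon^N.$$

**Proof of Lemma 3.** For some $\mu\ge2$ and all small $\epsilon$, the map $G=G_\epsilon$ is $\Lambda$-Lipschitz on $B$ with $\Lambda=\epsilon^{1-\mu}$. Under (C5), this follows from Fact 1 applied to its best Lipschitz constant. Under (C6), it follows from $L_\epsilon=O(\epsilon^{-b})$, (6), and the inequality $\|\nabla\Phi_\epsilon\|^2\le2L_\epsilon(\Phi_\epsilon-\inf\Phi_\epsilon)$.

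Let $\mathcal X=\mathcal X_i(\cdot,\epsilon)$ be the map defining $\xi$. Since $G\circ\mathcal X$ is the identity,

$$\|\mathcal X(w)-\mathcal X(w')\|\ge\|w-w'\|/\Lambda.$$

So $\mathcal X$ is a $C^2$ diffeomorphism onto an open set. The boundary of the image of $\{\|w-\omega\|<r/2\}$ is at distance at least $r/(2\Lambda)$ from $\xi(s)$. This image therefore contains the open ball $\mathcal U$ of that radius about $\xi(s)$.

On $\mathcal U$ we have $DG=(D\mathcal X\circ G)^{-1}$. Consequently $\|DG^{-1}\|\le C$, and $DG$ is $C\Lambda^3$-Lipschitz.

Suppose $Z\in\mathcal U$ has residual $0<R\le\epsilon^{4\mu}$. Then $\|Z-\xi(s)\|\le CR$, so for small $\epsilon$ all points within $O(R)$ of $Z$ lie in $\mathcal U$. Hence

$$\|A-DG(Z)\|=O(\Lambda^3R)=O(\epsilon^{3+\mu}),$$

and $\|A^{-1}\|\le2C$. The Newton step has length at most $2CR$, so it stays in $\mathcal U$. The new residual is $O(\Lambda^3R^2)$, which is at most $\epsilon R$ for small $\epsilon$.

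Take $\kappa=5\mu$. Then $\hat Z$ lies in $\mathcal U$ and has residual at most $\epsilon^{4\mu}$. After $N$ steps the residual is at most $\epsilon^N$. The distance bound follows from $Z=\mathcal X(G(Z))$. $\Box$

**Lemma 4.** *Assume (C5) with Rule I, or (C6) with Rule II. For every sufficiently large $N$ there is $l(N)$ with the following property. If the $l$-th continuation starts with $N_l=N$ and $l\ge l(N)$, then it never ends, and all its accepted points lie within $C\epsilon^N$ of a single branch.*

**Proof of Lemma 4.** Put $K=2\kappa+4$ and fix $N\ge K$, subject to further lower bounds below. Implied constants may depend on $N$, but not on $l$, $s$ or $h$. Taking $l$ large makes every parameter $s$ in the continuation large. Since there are finitely many branches, all choices can be made uniformly over them.

By (7), $\tilde X^l$ lies within $C\epsilon_l^N$ of a branch $\xi$. Suppose inductively that each list entry, with parameter $s'$, is within $Ce^{-Ns'}$ of $\xi(s')$. We show that the next prediction satisfies

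$$\|\hat Z-\xi(s)\|\le e^{-\kappa s}.\tag{8}$$

*Start-up steps.* Here $h\le1$ and $\|\xi'\|\le1$. At each increment, the current point is within $Ce^{-N(s-1)}+e^{-Ns}\le e^{-\kappa s}$ of the next point of the branch. Repeated use of Lemma 3 gives (8).

*Rule I.* First note that

$$s\ge4Nh\tag{9}$$

throughout the continuation. Initially $4Nh=4\le s$. Before $h$ is doubled, at least $4N$ steps of length $h$ are taken, so doubling preserves (9). In particular, $Y_0,\dots,Y_{2N-1}$ have parameters in $[s/2,s]$.

By Fact 1 and the boundedness of $\xi$,

$$\xi(t)=\sum_{j=1}^Ja_je^{-\lambda_jt}+O(e^{-Kt}),\qquad a_j\in\mathbb R^d,\quad\lambda_j\ge0,\tag{10}$$

where $J$ does not depend on $N$. Require $N\ge J$ and define

$$p(z)=\sum_{i=0}^Np_iz^i=z^{N-J}\prod_{j=1}^J(z-e^{-\lambda_jh}).$$

The coefficients of $p$ are feasible for (4). Their recurrence annihilates the exponential sum in (10), sampled with spacing $h$.

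Put $Y_{2N}=\xi(s)$. Each of $Y_0,\dots,Y_{2N}$ differs from the corresponding sample of that sum by $O(e^{-Ks/2})$. Therefore

$$\eta:=\max_{0\le j\le N}\Big\|\sum_ip_iY_{i+j}\Big\|_\infty=O(e^{-Ks/2}).$$

Let $q$ solve (4) and put $E_j=\sum_iq_iY_{i+j}$. Optimality gives $\|E_j\|_\infty\le\eta$ for $j<N$, while $E_N=\xi(s)-\hat Z$. Exchanging the order of summation,

$$E_N+\sum_{j<N}p_jE_j=\sum_{i=0}^Nq_i\sum_{j=0}^Np_jY_{i+j}.$$

Hence $\|E_N\|_\infty\le2^{N+1}\eta$, which proves (8).

*Rule II.* Apply Fact 2 to the coordinates of $e^{Kt}\xi(t)$ and divide by $e^{Kt}$. This gives

$$\xi(t)=g(t)+O(e^{-Kt}),$$

where $g$ is holomorphic and of exponential type on a right half-plane.

Here $h=1/N$, so the $\nu$ entries used have parameters in $[s/2,s]$. On discs of radius $s/4$ centered in this interval we have $\|g\|\le e^{A_1s}$, with $A_1$ independent of $N$. Since $\nu\le2s$, Cauchy's estimate gives

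$$\|g^{(\nu)}(t)\|\le\nu!\,(4/s)^\nu e^{A_1s}\le8^\nu e^{A_1s},\qquad t\in[s/2,s].$$

The $\nu$-th backward difference of $g$ at $s$ is at most $h^\nu$ times this bound. The remainder $\xi-g$ and the errors in the entries are amplified by at most $2^\nu\le2e^s$. Thus

$$\|\hat Z-\xi(s)\|\le(8/N)^\nu e^{A_1s}+O(e^{s-Ks/2}).$$

Requiring $N\ge8e^{A_1+\kappa+1}$ proves (8).

In every case, Lemma 3 now gives the first inequality of (5) and the induction hypothesis for $Z$. The second inequality holds for large $l$ because $\xi$ converges. For the third it suffices that $\|\xi(s)-\xi(s-h)\|=o(1/s)$. Under Rule I this follows from (9) and (10). Under Rule II it follows from $s\,\xi'(s)\to0$. $\Box$

**Theorem 1.** *Assume (A1), (A2) and (C1)–(C4). Let $X^0$ and the learned step sizes be arbitrary.*

1. *For every $\omega$ and every $\epsilon_{\rm tol}>0$, Algorithm 1 stops at a point satisfying (2) with $\sigma\epsilon<\epsilon_{\rm tol}$. If $\epsilon_{\rm tol}=0$, the accepted points form a bounded infinite sequence whose accumulation points are Clarke stationary.*

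2. *Under (C5), with Rule I, almost surely the total number of evaluations and operations is*
$$O\big(\log\log(1/\epsilon_{\rm tol})\big).$$
*If $\epsilon_{\rm tol}=0$, the whole sequence $\{X^k\}$ almost surely converges to a Clarke stationary point $X^*$, and*
$$\|X^k-X^*\|\le\exp(-\varrho^{\,k})$$
*for some $\varrho>1$ and all large $k$.*

3. *Under (C6), with Rule II, almost surely the algorithm uses $O(\log(1/\epsilon_{\rm tol}))$ evaluations and $O(\log^2(1/\epsilon_{\rm tol}))$ operations. If $\epsilon_{\rm tol}=0$, the whole sequence almost surely converges to a Clarke stationary point.*

**Remark 1.** The limit need not be isolated, $\Phi$ need not be Clarke regular, and no restriction is placed on a KL exponent.

**Remark 2.** One need not know which hypothesis holds. Run LPAM and the two versions of Algorithm 1 in turn, one evaluation or operation at a time, and stop when any of them stops. This costs at most three times as much as the cheapest of the three. In particular, the guarantee of [1] is retained when (C5) and (C6) both fail.

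**Proof of Theorem 1.** Consider the run with $\epsilon_{\rm tol}=0$. Every other run is an initial part of it. Either $l\to\infty$, or some continuation never ends. In both cases infinitely many points are accepted, and their smoothing parameters tend to zero. Statement 1 follows from Lemma 1 and (C4).

For statements 2 and 3, let $\omega$ be as in Lemma 2. Every integer $N\ge3$ occurs infinitely often in $(N_l)$, so Lemma 4 excludes $l\to\infty$. Hence some continuation never ends. Let $N$ be its parameter. The rest of the proof uses only the tests (5), so it does not matter whether this $N$ is large.

The work done before this continuation is finite and independent of $\epsilon_{\rm tol}$. So is the work in its start-up steps. Under Rule I there are $2N-1$ of them. Under Rule II each step adds one entry and increases $s$ by only $1/N$, so eventually the list is always long enough. Every later step uses at most $N(d+1)+1$ evaluations.

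Under Rule I, each later step solves $N$ linear systems and one linear program, all of fixed size. This takes a bounded number of operations. The spacing doubles at least once every $6N$ steps, and after $j$ doublings (9) gives $s\ge4\cdot2^j$. The stopping condition $s>\log(\sigma/\epsilon_{\rm tol})$ is therefore reached in $O(\log\log(1/\epsilon_{\rm tol}))$ steps.

Under Rule II it is reached in $O(\log(1/\epsilon_{\rm tol}))$ steps, each taking $O(s)$ operations. This proves the complexity bounds.

By (5) and (7), the distance from $X^k$ to the finite set of branch limits tends to zero. By (5), also $\|X^{k+1}-X^k\|\to0$. Hence $X^k$ converges to one of these limits, $X^*$, which is Clarke stationary by statement 1.

For large $k$, the branch supplied by (7) has limit $X^*$. Under (C5), Fact 1 then gives $\|X^k-X^*\|=O(e^{-cs_k})$ for some $c>0$, where $s_k$ is the parameter of $X^k$. Since $s_k\ge c'2^{k/(6N)}$ for some $c'>0$, the stated rate follows. $\Box$

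### 5.1 Removing gradient consistency

Condition (C4) can fail when terms or network layers are smoothed separately. It can be replaced by comparisons of function values. Fix a dense sequence $P_0,P_1,\dots$ in $\mathbb R^d$, and change Algorithm 1 in two places.

- In line 2, start from whichever of $\tilde X^{l-1},P_0,\dots,P_l$ has the smallest value of $\Phi_{\epsilon_l}$.
- At the $j$-th step of a continuation, add the test $\Phi_\epsilon(Z)\le\Phi_\epsilon(P_j)+1/s$ to (5).

**Corollary 1.** *Assume (A1), (A2), (C1)–(C3) and (C5). Statement 2 of Theorem 1 holds for this variant, and $X^*$ is a global minimizer of $\Phi$.*

**Proof of Corollary 1.** Lemmas 1–4 do not use (C4), and the new starting point preserves the estimates of Lemma 1. By (C2), $\Phi_\epsilon\to\Phi$ locally uniformly.

Suppose that every continuation ends. For $j\le l$ we have $\Phi_{\epsilon_l}(\tilde X^l)\le\Phi_{\epsilon_l}(P_j)+\sqrt d\,\sigma\epsilon_l$, so $\Phi(\tilde X^l)\to\min\Phi$. There are finitely many branches. Hence for large $l$, the branch $\xi$ in Lemma 4 converges to a global minimizer.

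By (6), the minimizers of $\Phi_\epsilon$ lie in $B$. Thus $\Phi_\epsilon(\xi(s))-\min\Phi_\epsilon$ is a function of $\epsilon$ that is definable in $\mathbb R_{\rm an}^{\mathbb R}$ and tends to zero. By Fact 1, it is $O(\epsilon^c)$ for some $c>0$. Also $\sup_B\|\nabla\Phi_\epsilon\|$ grows at most polynomially in $1/\epsilon$. For large $N$, replacing $\xi(s)$ by $Z$ therefore changes the value by $O(\epsilon)$. So the new test passes throughout the continuation of Lemma 4 when $l$ is large, a contradiction.

Some continuation is therefore infinite, and the cost and convergence estimates follow as before. Given $P\in\mathbb R^d$, pass to the limit in the new test along a subsequence $P_j\to P$. This gives $\Phi(X^*)\le\Phi(P)$. $\Box$

The constant in Corollary 1 includes the cost of a global search. The corollary says that this cost is paid only once, whatever the tolerance.

### 5.2 Lower bounds

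A *method* chooses pairs $(X^k,\epsilon^{(k)})$, $k\ge1$, with $0<\epsilon^{(k)}\le\epsilon_0$. Each pair is a measurable function of a random seed and the earlier evaluations. Let $T(\epsilon_{\rm tol})$ be the first $k$ for which the pair satisfies (2) and $\sigma\epsilon^{(k)}<\epsilon_{\rm tol}$. Both LPAM and Algorithm 1 are methods in this sense.

**Theorem 2.** *Let $n=m=1$. For every method there are problems satisfying (A1), (A2) and (C1)–(C4), with $L_\epsilon=O(1)$, as follows.*

1. *One satisfies (C5), and almost surely $T(\epsilon_{\rm tol})\ge\log_3\log(1/\epsilon_{\rm tol})-O(1)$.*
2. *One satisfies (C6), and almost surely $T(\epsilon_{\rm tol})=\Omega\big(\log(1/\epsilon_{\rm tol})/\log\log(1/\epsilon_{\rm tol})\big)$.*

**Proof of Theorem 2.** Take $H_{2,\epsilon}=x_2^2$ and $H_\epsilon=0$. We choose $H_{1,\epsilon}$ at random. By Fubini's theorem, it suffices to treat a fixed seed. Write $y_k$ for the first coordinate of $X^k$.

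Let $u(t)=\sum_{i\ge0}\zeta_i(t/2)^i$, where the $\zeta_i$ are independent standard Gaussians. Almost surely $u$ is analytic on $|t|<2$.

Suppose finitely many values or derivatives of $u$ on $[-1,1]$ have been observed adaptively. A further linear functional $\lambda(u)$ of this kind is conditionally Gaussian. Its standard deviation is the norm of $\lambda$ on the subspace of coefficient sequences in $\ell^2$ annihilated by the observations. A monic polynomial $P$ with all zeros in $[-1,1]$ has norm at most $3^{\deg P}$ in the basis $(t/2)^i$. So if the observations annihilate $P$, the conditional standard deviation is at least

$$3^{-\deg P}|\lambda(P)|.\tag{11}$$

*Statement 1.* Let $H_{1,\epsilon}=\phi$ for all $\epsilon$, where $\phi(y)=y^2+(1-y^2)^3u(y)$ on $[-1,1]$ and $\phi(y)=y^2$ elsewhere. All the required hypotheses hold. Let $L\ge1$ be a Lipschitz constant of $\phi'$.

After each query with $|y_j|<1$, reveal $u(y_j)$ and $u'(y_j)$. For $|y_k|<1$, apply (11) with $P(y)=(y-y_k)\prod(y-y_j)^2$, where the product is over $j<k$ with $|y_j|<1$. The conditional standard deviation of $\phi'(y_k)$ is at least

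$$\tau_k=9^{-k}(1-y_k^2)^3\prod(y_k-y_j)^2.$$

A Gaussian variable with standard deviation at least $\tau>0$ lies in a given interval of length $2\theta\tau$ with probability at most $\theta$. By the Borel–Cantelli lemma, almost surely $|\phi'(y_k)|\ge2^{-k}\tau_k$ for all large such $k$. Also, almost surely $g_k:=\min\{1,|\phi'(y_k)|\}$ is positive for every $k$.

If $g_k<\frac12\min_{j<k}g_j$, then $|y_k-y_j|\ge g_j/(2L)$ for all $j<k$, and $1-|y_k|\ge1/L$. For large $k$ it follows that

$$g_k\ge c^k\prod_{j<k}g_j^2,$$

with $c\in(0,1/2)$ depending on $u$. In the opposite case this inequality is immediate.

Thus $S_k=\sum_{j\le k}\log(1/g_j)$ satisfies $S_k\le3S_{k-1}+O(k)$, and $S_k=O(3^k)$. Stopping requires $g_k<\epsilon_{\rm tol}$, which proves statement 1.

*Statement 2.* Let $\psi(t)=2t-t|t|$ for $|t|\le1$, and $\psi(t)=\operatorname{sign}t$ otherwise. Set

$$H_{1,\epsilon}(y)=(|y|-2)_+^2+\sigma\epsilon\,y\,\psi\Big(\frac{y-c(\epsilon)}{\sqrt\epsilon}\Big),\qquad c(\epsilon)=u\Big(\frac1{\log(1/\epsilon)}\Big).$$

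The event $\mathcal E=\{\max_{[0,1]}|u|\le1\}$ has positive probability. On $\mathcal E$, the second derivative in $y$ is bounded uniformly in $\epsilon$. The last term and its derivative in $y$ tend to zero locally uniformly. Since $c'(\epsilon)=O(1/\epsilon)$, we have $\partial_\epsilon H_{1,\epsilon}\ge-C\epsilon^{-1/2}$ for all $y$, so (C3) holds with $\mathfrak m(\epsilon)=2C\sqrt\epsilon$. All hypotheses, including (C6), therefore hold on $\mathcal E$.

Write $\epsilon^{(k)}=e^{-s_k}$ and $t_k=1/s_k$. Call query $k$ a *hit* if $|y_k-u(t_k)|<e^{-s_k/2}$. On $\mathcal E$, any other query has $|H_{1,\epsilon}'|\ge\sigma\epsilon$ and fails (2). The answer to a query that is not a hit depends on $u$ only through the side of $u(t_k)$ on which $y_k$ lies.

We now use the unconditioned Gaussian law. For each pattern in $\{\text{left},\text{right},\text{hit}\}^{k-1}$, simulate the method as follows. At a position marked left or right, return the corresponding answer. At a position marked hit, reveal $u(t_j)$ and return the true answer. Extend the method arbitrarily to inconsistent answers. The actual run agrees with one of these $3^{k-1}$ simulations.

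In each simulation, (11) shows that the conditional standard deviation of $u(t_k)$ is at least $3^{-k}\Pi_k$, where

$$\Pi_k=\prod_{j<k,\ j\text{ marked hit}}|t_k-t_j|.$$

So the probability that query $k$ is a hit and $\Pi_k\ge18^ke^{-s_k/2}$ is at most $6^{-k}$. A union bound and the Borel–Cantelli lemma show that, almost surely, every hit of large index in the actual run satisfies

$$\Pi_k<18^ke^{-s_k/2}.$$

Suppose such a hit has $s_k\ge10k\log k$. Then $\Pi_k<1$, so there is an earlier hit. All factors of $\Pi_k$ are at most $1$, so some earlier hit $j$ satisfies

$$|t_k-t_j|\le18e^{-s_k/(2k)}\le t_k/k^2.$$

The last inequality holds for large $k$ because $se^{-s/(2k)}$ decreases for $s\ge2k$. Hence $s_k\le(1+k^{-2})s_j$.

Let $M_k$ be the largest $s_j$ among the hits with $j\le k$, or $0$ if there are none. For large $k$ we have shown

$$M_k\le\max\{10k\log k,\ (1+k^{-2})M_{k-1}\}.$$

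Since $\prod(1+k^{-2})<\infty$, this gives $M_k=O(k\log k)$. On $\mathcal E$, stopping requires $M_k>\log(\sigma/\epsilon_{\rm tol})$, which proves statement 2. $\Box$

## 6 Application to Joint Reconstruction

The joint T1–T2 model of [1] is

$$\Phi(X)=\tfrac12\|\mathbf PFx_1-\mathbf f_1\|^2+\tfrac12\|\mathbf PFx_2-\mathbf f_2\|^2+\sum_i\|\mathbf g_i(X)\|.$$

Here $\mathbf PF$ is an undersampled Fourier transform, and $\mathbf g$ is a convolutional network with a piecewise quadratic activation. The smoothing replaces $\|\mathbf g_i\|$ by $\|\mathbf g_i\|^2/(2\epsilon)$ when $\|\mathbf g_i\|\le\epsilon$, and by $\|\mathbf g_i\|-\epsilon/2$ otherwise.

Conditions (C1)–(C4) are verified in [1], and we assume coercivity as that paper does. After separating real and imaginary parts, $\Phi_\epsilon(X)$ is a finite composition of semialgebraic maps of $(X,\epsilon)$. Thus (C5) holds for every choice of weights. For this model, Theorem 1 replaces the bound $O(\epsilon_{\rm tol}^{-4})$ by $O(\log\log(1/\epsilon_{\rm tol}))$, and subsequential convergence by convergence of the whole sequence.

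Condition (C5) also holds with fixed analytic activations such as tanh, sigmoid or GELU, since definability is required only for bounded $X$. Smoothings such as $\epsilon\log(1+e^{t/\epsilon})$ and log-sum-exp fall under (C6).
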